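\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}
\newcommand{\bS}{\mathbf S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bc}{\mathbf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}

\title{Local quadratic convergence of the restarted $\varepsilon$--algorithms for generic nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed point of a map of $\mathbb R^d$ can be computed by applying an $\varepsilon$--algorithm to $2d+1$ iterates and restarting from the result. The known proofs of quadratic convergence for such methods assume that certain matrices do not degenerate during the run. We ask which algorithms converge quadratically from every point of a ball around the solution. We answer for generic maps of class $C^{d+1}$, those whose Taylor polynomial of degree $d$ avoids a proper algebraic set. The vector $\varepsilon$--algorithm has such a ball, and it meets no division by zero there. With a fixed linear functional, the two topological Shanks transformations have poles accumulating at the solution, unless $d=1$, or $d=2$ and the Jacobian has nonreal eigenvalues. They do have such a ball if the functional is chosen at each cycle by a pivoting rule. A quadratic map of the plane shows that genericity cannot be omitted from the convergence theorems.
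\end{abstract}

\section{Presentation}

Let $F$ be a map of $\mathbb R^d$ with a fixed point $\bS$. Given an approximation $\bx_p$, set $\bS_0=\bx_p$ and $\bS_{n+1}=F(\bS_n)$, apply an $\varepsilon$--algorithm to $\bS_0,\ldots,\bS_{2d}$, and restart from $\bx_{p+1}=\be_{2d}^{(0)}$. This is the {\it generalized Steffensen method}. It uses no derivatives, and $F$ need not be a contraction.

The method was proposed for the vector $\varepsilon$--algorithm by Brezinski \cite{b70} and Gekeler \cite{gek}. Smith, Ford and Sidi \cite{sfs} found a gap in their proofs of quadratic convergence. Proofs were given by Le Ferrand \cite{lef} for the topological $\varepsilon$--algorithm, and by Ortega and Rheinboldt \cite{or} and Jbilou and Sadok \cite{js} for related methods. They impose a uniform nondegeneracy on matrices formed from the iterates, and the later study of Sidi \cite{sidi} also makes an assumption on the whole run. See \cite{bcrs,sidi} for this history.

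\vskip 2mm

Say that a method has a {\it ball of quadratic convergence} if there are $\varrho,C>0$ such that $\bx_{p+1}$ is defined and
$$\|\bx_{p+1}-\bS\|\le C\|\bx_p-\bS\|^2\qquad\mbox{whenever}\quad 0<\|\bx_p-\bS\|\le\varrho .$$
Such a ball contains points whose error is close to an invariant subspace of $F'(\bS)$. There the linear part of $F$ no longer governs the denominators, and the assumptions just mentioned fail.

The simplified topological $\varepsilon$--algorithms of Brezinski and Redivo--Zaglia \cite{stea} take all their coefficients from one scalar sequence $(\by,\bS_n)$. This suggests a question: is one functional $\by$ enough to obtain a ball of quadratic convergence and, if not, what is enough? We answer it for {\it generic} maps. A statement holds for generic $F$ if it holds whenever $F$ is of class $C^{d+1}$ near $\bS$ and its Taylor coefficients of degrees $1,\ldots,d$ at $\bS$ lie outside a certain proper algebraic set. The answer comes from a count of dimensions. The ways of approaching $\bS$ form a family of dimension at most $d-1$. The denominator of the topological transformations vanishes in codimension one, while that of the vector algorithm vanishes, apart from a harmless exception, in codimension at least $d$.

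Section \ref{trans} recalls the transformations. Their denominators are studied for sums of exponentials in Section \ref{expo}, and for the iterates of $F$ in Section \ref{iter}. Section \ref{conv} contains the main results, for generic $F$. The vector $\varepsilon$--algorithm has a ball of quadratic convergence (Theorem \ref{tvec}), which closes the gap in \cite{b70,gek} for these maps. The topological transformations with a fixed $\by$ have none, unless $d=1$, or $d=2$ with nonreal eigenvalues (Theorem \ref{tfix}). They have one if $\by$ is selected at each cycle among the $d$ coordinates, and a random $\by$ succeeds with high probability (Theorem \ref{tpiv}). Section \ref{exa} gives explicit conditions in the plane, and a nongeneric map for which the method stagnates.

\vskip 2mm

Vectors and matrices are written in bold. The bilinear form $(\mathbf a,\mathbf b)=\sum a_ib_i$ is used on both $\mathbb R^d$ and $\mathbb C^d$, the coordinate vectors are $\bu_1,\ldots,\bu_d$, and $\cP_k$ is the space of polynomials of degree at most $k$. Arithmetic is exact. Positive constants $c,C$ may depend on $F$ and may change from line to line.

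\section{The transformations and their denominators}
\label{trans}

\subsection{The scalar and the topological transformations}

For a sequence of numbers, let $H_k(c_n)=\det(c_{n+i+j})_{0\le i,j<k}$, with $H_0=1$. Wynn's rule \cite{w56}
\begin{equation}
\label{rule}
\varepsilon_{-1}^{(n)}=0,\qquad \varepsilon_0^{(n)}=S_n,\qquad
\varepsilon_{k+1}^{(n)}=\varepsilon_{k-1}^{(n+1)}+(\varepsilon_k^{(n+1)}-\varepsilon_k^{(n)})^{-1}
\end{equation}
produces $\varepsilon_{2k}^{(n)}=H_{k+1}(S_n)/H_k(\Delta^2S_n)$.

Now let $S_n=(\by,\bS_n)$, and let $a_0,\ldots,a_d$ solve
\begin{equation}
\label{syst}
\sum_{i=0}^d a_i=1,\qquad \sum_{i=0}^d a_i\Delta S_{i+j}=0,\quad j=0,\ldots,d-1,
\end{equation}
a system whose determinant is $H_d(\Delta^2S_0)$. The first and the second topological Shanks transformations of order $d$ \cite{b75} are $\widehat{\mathbf e}=\sum a_i\bS_i$ and $\widetilde{\mathbf e}=\sum a_i\bS_{d+i}$. They satisfy
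\begin{equation}
\label{shadow}
(\by,\widehat{\mathbf e})=(\by,\widetilde{\mathbf e})=H_{d+1}(S_0)/H_d(\Delta^2S_0).
\end{equation}
The simplified algorithms of \cite{stea} compute them, and divide only by differences that are already inverted in (\ref{rule}).

\subsection{The vector transformation}

The vector $\varepsilon$--algorithm \cite{w62} is the rule (\ref{rule}) with $\mathbf a^{-1}=\mathbf a/(\mathbf a,\mathbf a)$. For a sequence of vectors $\bc=(\bc_j)$, define an alternating form on polynomials by
\begin{equation}
\label{omega}
\omega_{\bc}(p,q)=\sum_{i,j}\beta_{ij}(\bc_i,\bc_j),\qquad
\sum_{i,j}\beta_{ij}z^iu^j=\frac{p(z)q(u)-q(z)p(u)}{u-z}.
\end{equation}
If $\phi=\sum\phi_iz^i$, let $\phi\bc$ be the sequence $(\sum_i\phi_i\bc_{i+j})_j$. The definition gives
\begin{equation}
\label{basic}
\omega_{\bc}(\phi p,\phi q)=\omega_{\phi\bc}(p,q),\qquad
\omega_{\bc}(p,zp)=\Big\|\sum p_j\bc_j\Big\|^2,
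\end{equation}
the second identity being for real $p$ and $\bc$.

Let $\Pi_k(\bc_0)$ be the Pfaffian of $(\omega_{\bc}(z^i,z^j))_{0\le i,j<2k}$, with $\Pi_0=1$. It depends on $\bc_0,\ldots,\bc_{2k-2}$, and it equals $H_k^2$ in dimension one. Let $Q=\sum_{j=0}^{2k}q_jz^j$, where $(-1)^jq_j$ is the Pfaffian of $\omega_{\bc}$ on the monomials $1,z,\ldots,z^{2k}$ other than $z^j$. We use the following result of Graves--Morris and Jenkins \cite{gj}, in the Pfaffian form of \cite{gbw}. For its link with skew--orthogonal polynomials, see \cite{chhl}.

\begin{theorem}
\label{tgj}
Let $Q$ be formed from $\bc_j=\Delta\bS_{n+j}$. As rational functions of the components of $\bS_n,\ldots,\bS_{n+2k}$,
$$\be_{2k}^{(n)}=\frac1{Q(1)}\sum_{j=0}^{2k}q_j\bS_{n+j}.$$
\end{theorem}

\begin{prop}
\label{pq}
For a real sequence $\bc$, we have $q_{2k}=\Pi_k(\bc_0)$, $Q(1)=\Pi_k(\Delta\bc_0)$, and
$$\omega_{\bc}(Q,\cP_{2k})=0,\quad \omega_{\bc}(Q,z^{2k+1})=\Pi_{k+1}(\bc_0),\quad
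\Big\|\sum q_j\bc_j\Big\|^2=\Pi_k(\bc_0)\Pi_{k+1}(\bc_0).$$
\end{prop}

\begin{proof}
The value of $q_{2k}$ is its definition. If $\ell$ is evaluation at $1$, then $Q(1)$ is the value of $\ell\wedge\omega_{\bc}^{\wedge k}/k!$ on $1,z,\ldots,z^{2k}$. Pass to the basis $1,(z-1),(z-1)z,\ldots,(z-1)z^{2k-1}$ and use (\ref{basic}) to get $\Pi_k(\Delta\bc_0)$. Next, $\omega_{\bc}(Q,z^i)$ is the expansion, along its last column, of the Pfaffian on $1,\ldots,z^{2k},z^i$. This gives the first two displayed identities. The third follows by computing $\omega_{\bc}(Q,zQ)$.
\end{proof}

\begin{prop}
\label{pbreak}
Assume that $\Pi_k(\Delta\bS_n)\ne0$ and $\Pi_k(\Delta^2\bS_n)\ne0$ for $k\le d$ and $n\le2d$. Then the vector $\varepsilon$--algorithm reaches $\be_{2d}^{(0)}$ without division by zero, and its even entries are given by Theorem \ref{tgj}. The same holds for the scalar algorithm, with $H_k$ in place of $\Pi_k$.
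\end{prop}

\begin{proof}
Suppose that the entries needed in column $2k$, $k<d$, exist and are given by Theorem \ref{tgj}. Let $Q,Q_+$ be the polynomials of $\be_{2k}^{(n)},\be_{2k}^{(n+1)}$, let $\bc_j=\Delta\bS_{n+j}$, and write
$$zQ_+/Q_+(1)-Q/Q(1)=(z-1)p,\qquad p\in\cP_{2k}.$$
Then $\be_{2k}^{(n+1)}-\be_{2k}^{(n)}=\sum p_j\bc_j$. Its squared norm is $\omega_{\bc}(p,(z-1)p)=\omega_{\bc}(p,zQ_+)/Q_+(1)$. Now $p-Q/Q(1)$ vanishes at $0$, and $zQ_+$ is orthogonal to $z\cP_{2k}$. Hence
$$\|\be_{2k}^{(n+1)}-\be_{2k}^{(n)}\|^2=\frac{\omega_{\bc}(Q,zQ_+)}{Q(1)Q_+(1)}
=\frac{\Pi_{k+1}(\Delta\bS_n)\,\Pi_k(\Delta\bS_{n+1})}{\Pi_k(\Delta^2\bS_n)\,\Pi_k(\Delta^2\bS_{n+1})}\ne0,$$
and column $2k+1$ exists. For a dense set of nearby data,
$$\|\be_{2k+1}^{(n+1)}-\be_{2k+1}^{(n)}\|\;\|\be_{2k+2}^{(n)}-\be_{2k}^{(n+1)}\|=1.$$
By Theorem \ref{tgj}, the second factor stays bounded as these data tend to the given ones. So the first factor does not vanish in the limit. Thus column $2k+2$ exists, and the formula extends to it by continuity.
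\end{proof}

\section{Sums of exponentials}
\label{expo}

Let $\mu_m$, $m\in I$, be finitely many distinct complex numbers. For the sequence $\bc_j=\sum_{m\in I}\mu_m^j\bv_m$, we write $\Pi_k[\bv_m]_I$ in place of $\Pi_k(\bc_0)$, and similarly $H_k[v_m]_I$ for scalar amplitudes. For $L\subset I$, put $\chi_L(z)=\prod_{m\in L}(z-\mu_m)$.

Let $\ell_m(p)=p(\mu_m)$ and $\ell'_m(p)=p'(\mu_m)$. With any ordering of $I$, (\ref{omega}) becomes
\begin{equation}
\label{wedge}
\omega_{\bc}=\sum_m(\bv_m,\bv_m)\,\ell_m\wedge\ell'_m+\sum_{m<n}\frac{2(\bv_m,\bv_n)}{\mu_n-\mu_m}\,\ell_m\wedge\ell_n .
\end{equation}
Part (ii) of the next property is the classical expansion used in the study of the columns of the $\varepsilon$--array \cite{w66,sfs86}.

\begin{prop}
\label{pexp}
Let $L,M\subset I$ be disjoint, and let $r=k-|L|\ge0$. In what follows, the coefficients depend only on the $\mu_m$, and $C_L,C'_L\neq0$.

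{\rm (i)} The Pfaffians $q_0,\ldots,q_{2k}$ are linear combinations of products of $k$ factors $(\bv_m,\bv_n)$, no index occurring in two different factors. Consider the terms of $\Pi_k$ which contain $(\bv_m,\bv_m)$ for all $m\in L$, and whose other indices are in $M$. Their sum is
$$C_L\prod_{m\in L}(\bv_m,\bv_m)\cdot\Pi_r[\chi_L(\mu_m)^2\bv_m]_M .$$

{\rm (ii)} For scalar amplitudes, the minors of order $k$ of $(c_{i+j})$ are linear combinations of products of $k$ amplitudes with distinct indices. The terms of $H_k$ which contain all the indices of $L$, and whose other indices are in $M$, have the sum
$$C'_L\prod_{m\in L}v_m\cdot H_r[\chi_L(\mu_m)^2v_m]_M .$$
\end{prop}

\begin{proof}
(i) The $\pm q_j$ are values of $\omega_{\bc}^{\wedge k}/k!$. Every term of (\ref{wedge}) involving $\bv_m$ contains $\ell_m$, and $\ell_m\wedge\ell_m=0$. This proves the first claim. Let $\omega_M$ be the form of the sum restricted to $M$. The selected terms add up to the value of
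$$\prod_{m\in L}(\bv_m,\bv_m)\bigwedge_{m\in L}(\ell_m\wedge\ell'_m)\wedge\omega_M^{\wedge r}/r!$$
on the monomial basis of $\cP_{2k-1}$. Use instead the basis $1,\ldots,z^{2|L|-1}$, $\chi_L^2,\ldots,\chi_L^2z^{2r-1}$. The $\ell_m,\ell'_m$ with $m\in L$ vanish on its last $2r$ elements. The exterior product is therefore a confluent Vandermonde determinant times the Pfaffian of $(\omega_M(\chi_L^2z^i,\chi_L^2z^j))$, and (\ref{basic}) applies.

(ii) Use the Cauchy--Binet formula. It gives $H_k=\sum_{|J|=k}V(J)^2\prod_{m\in J}v_m$, where $V(J)$ is the Vandermonde determinant of the $\mu_m$, $m\in J$. Moreover, $V(L\cup J)^2=V(L)^2V(J)^2\prod_{m\in J}\chi_L(\mu_m)^2$ for $J\subset M$.
\end{proof}

Assume now that the $N$ exponents $\mu_m$, $m\in M$, are invariant under conjugation. Let $\mathcal V_M$ be the space of families $(\bv_m)_{m\in M}$ in $\mathbb C^d$ in which conjugate exponents carry conjugate vectors. Its real dimension is $dN$. Let $\mathcal V_M^*$ be the open subset where all $(\bv_m,\bv_m)\ne0$. The next property is the key to the paper.

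\begin{prop}
\label{pcodim}
Let $0\le r\le N$. Each of the following sets has codimension at least $d$ in $\mathcal V_M$:

{\rm (i)} the set of families in $\mathcal V_M^*$ with $\Pi_r[\bv_m]_M=0$;

{\rm (ii)} the set of families with $H_r[(\bu_i,\bv_m)]_M=0$ for all $i=1,\ldots,d$.
\end{prop}

\begin{proof}
Since $r\le N$, $H_r$ is a nonzero polynomial in the amplitudes. The set in (ii) is thus a product of $d$ proper algebraic sets, one for each component.

For (i), the case $r=0$ is trivial. Suppose next that $1\le2r-1\le N$. The linear map $(\bv_m)\mapsto(\bc_0,\ldots,\bc_{2r-2})$ is then onto $(\mathbb R^d)^{2r-1}$. If $\Pi_r=0$, there is $k<r$ with $\Pi_k\ne0$ and $\Pi_{k+1}=0$. By Property \ref{pq},
$$\bc_{2k}=-\Pi_k^{-1}\sum_{j<2k}q_j\bc_j ,$$
and the right--hand side depends only on $\bc_0,\ldots,\bc_{2k-1}$. This is a graph of codimension $d$.

The case $2r-1>N$ reduces to the preceding ones by duality. On $\cP_{2N-1}$, take the coordinates $\ell_m(p)$, followed by the $\ell'_m(p)$. By (\ref{wedge}), the matrix of $\omega_{\bc}$ and its inverse are
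$$\begin{pmatrix}\mathbf B&\mathbf D\\-\mathbf D&\mathbf 0\end{pmatrix},\qquad
\begin{pmatrix}\mathbf 0&-\mathbf D^{-1}\\ \mathbf D^{-1}&\mathbf D^{-1}\mathbf B\mathbf D^{-1}\end{pmatrix},$$
where $\mathbf D=\mathrm{diag}((\bv_m,\bv_m))$, $B_{mm}=0$, and $B_{mn}=2(\bv_m,\bv_n)/(\mu_n-\mu_m)$.

Identify $s\in\cP_{2N-1}$ with the functional which maps $p$ to the sum of the residues of $ps/\chi_M^2$. Put $\psi_m=\chi_M/(z-\mu_m)$. The coefficients of $\ell_m$ and of $\ell'_m$ in this functional are $(s/\psi_m^2)'(\mu_m)$ and $(s/\psi_m^2)(\mu_m)$. Substituting them into the inverse matrix shows that the inverse form is again (\ref{wedge}), with the amplitudes
$$\bv_m^*=\frac{\bv_m}{(\bv_m,\bv_m)\,\psi_m(\mu_m)^2}.$$
By the residue theorem and a count of dimensions, the annihilator of $\cP_{2r-1}$ is $\cP_{2(N-r)-1}$. A nondegenerate form is degenerate on a subspace if and only if its inverse is degenerate on the annihilator. Thus $\Pi_r[\bv_m]_M=0$ if and only if $\Pi_{N-r}[\bv_m^*]_M=0$. The map $(\bv_m)\mapsto(\bv_m^*)$ is a rational involution of $\mathcal V_M^*$, and $2(N-r)-1\le N$. The result follows.
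\end{proof}

\section{The iterates near a fixed point}
\label{iter}

From now on, $\bS=\mathbf 0$, $F$ is of class $C^{d+1}$, and $\bA=F'(\mathbf 0)$ has the eigenvalues $\lambda_1,\ldots,\lambda_d$. The multi--indices $\alpha$ always satisfy $1\le|\alpha|\le d$. We call $F$ {\it nonresonant} if the numbers $\mu_\alpha=\lambda^\alpha$ are distinct, and different from $0$ and $1$.

Let $X$ be the real space, of dimension $d$, of the $\xi\in\mathbb C^d$ such that $\xi_j=\overline{\xi_i}$ whenever $\lambda_j=\overline{\lambda_i}$. If $F$ is nonresonant, Poincar\'e's construction gives a polynomial local diffeomorphism $K(\xi)=\sum_\alpha\xi^\alpha\bw_\alpha$ from $X$ to $\mathbb R^d$ such that
\begin{equation}
\label{poinc}
F(K(\xi))=K(\lambda_1\xi_1,\ldots,\lambda_d\xi_d)+\cO(\|\xi\|^{d+1}).
\end{equation}
Indeed, the $\bw_\alpha$ with $|\alpha|=1$ are eigenvectors of $\bA$, and each further $\bw_\alpha$ is found by inverting $\mu_\alpha\mathbf I-\bA$. Conjugate exponents carry conjugate vectors. For $\bS_0=\bx=K(\xi)$, it follows that
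\begin{equation}
\label{modes}
\bS_j=\sum_\alpha\mu_\alpha^j\,\xi^\alpha\bw_\alpha+\cO(\|\xi\|^{d+1}),\qquad 0\le j\le4d.
\end{equation}
Fix $4d+1$ further distinct real exponents. By solving a Vandermonde system, we write the remainder in (\ref{modes}) as a sum of these exponentials, with amplitudes $\cO(\|\xi\|^{d+1})$. Section \ref{expo} then applies to $\bS_0,\ldots,\bS_{4d}$ exactly.

\subsection{The nondegeneracy conditions}

Which terms of (\ref{modes}) dominate depends on how $\xi$ tends to $0$. We list all the possibilities, in the spirit of the method of Newton's polyhedron \cite{gv}.

For $\xi\ne0$ and $1\le k\le d$, let $\sigma_k(\xi)$ be the $k$th largest of the numbers $|\xi^\alpha|$, and put $m_k=\sigma_1\cdots\sigma_k$. The powers of the largest coordinate show that $\sigma_k\ge\|\xi\|_\infty^d$ for small $\xi$. The amplitudes of the remainder are therefore $o(\sigma_k)$.

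Let $\Theta_k$ be the set of all limits $t=(t_\alpha)$ of $(\xi^\alpha/\sigma_k(\xi))_\alpha$ along sequences $\xi\to0$, each $t_\alpha$ being taken in the Riemann sphere. The set $\{0\}\times\Theta_k$ lies in the frontier of the graph of a semialgebraic map defined on $X\setminus\{0\}$. The frontier $\overline\Gamma\setminus\Gamma$ of a nonempty semialgebraic set $\Gamma$ has smaller dimension than $\Gamma$ \cite[\S2.8]{bcr}. Hence $\Theta_k$ is semialgebraic, and
\begin{equation}
\label{dim}
\dim\Theta_k\le d-1.
\end{equation}
For $t\in\Theta_k$, put
$$L=\{\alpha:t_\alpha=\infty\},\qquad M=\{\alpha:t_\alpha\ne0,\infty\},\qquad r=k-|L|.$$
Then $1\le r\le|M|$, and the exponents of $L$ and of $M$ are invariant under conjugation. Let $\phi$ range over the polynomials $z^n(z-1)^l$ with $0\le n\le2d$ and $l=1,2$, and set
\begin{equation}
\label{face}
\bv_\alpha=t_\alpha\,\phi(\mu_\alpha)\,\chi_L(\mu_\alpha)^2\,\bw_\alpha,\qquad\alpha\in M.
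\end{equation}

\begin{dfn}
A nonresonant map satisfies {\rm (V)} or {\rm (T)} if, for some choice of $K$, the corresponding statement holds for all $k\le d$, all $t\in\Theta_k$, and all $\phi$.
\begin{itemize}
\item[{\rm (V)}] $(\bw_\alpha,\bw_\alpha)\ne0$ for $\alpha\in L$, and $\Pi_r[\bv_\alpha]_M\ne0$.
\item[{\rm (T)}] No component of any $\bw_\alpha$ is zero, and $H_r[(\bu_i,\bv_\alpha)]_M\ne0$ for some $i$.
\end{itemize}
\end{dfn}

These conditions involve only the Taylor polynomial of degree $d$ of $F$.

\begin{theorem}
\label{tgen}
A generic map satisfies {\rm (V)} and {\rm (T)}. For a given $\by\ne\mathbf 0$, a generic map also satisfies $(\by,\bw_\alpha)\ne0$ for all $\alpha$.
\end{theorem}

\begin{proof}
Fix nonresonant eigenvalues, and regard $\bw=(\bw_\alpha)$ as a free parameter, subject to the symmetry under conjugation. First discard the proper algebraic sets on which the $\bw_\alpha$ with $|\alpha|=1$ are dependent, or on which some $(\bw_\alpha,\bw_\alpha)$, $(\bu_i,\bw_\alpha)$ or $(\by,\bw_\alpha)$ vanishes.

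Fix $k,\phi,L,M$, for which there are finitely many choices. Let $Z\subset\mathcal V_M$ be the union of the two sets of Property \ref{pcodim}. If (V) or (T) fails for these data, then (\ref{face}) holds for some $t\in\Theta_k$ and some $(\bv_\alpha)\in Z$. Solving (\ref{face}) for $\bw_\alpha$, we see that $(\bw_\alpha)_{\alpha\in M}$ lies in the image of a subset of $\Theta_k\times Z$ under a semialgebraic map. By (\ref{dim}), this image has dimension at most
$$(d-1)+(d|M|-d)<d|M|.$$
So the parameters $\bw$ satisfying all the conditions are dense.

Through (\ref{poinc}), the pair $(\lambda,\bw)$ determines the Taylor polynomial of $F$ by a continuous semialgebraic map, one for each number of real eigenvalues. The images of these maps contain all nonresonant polynomials, and these are dense. The polynomials satisfying the conditions thus form a dense set, which is semialgebraic by the Tarski--Seidenberg theorem. Its complement is semialgebraic with empty interior, and is therefore contained in a proper algebraic set.
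\end{proof}

\subsection{The size of the denominators}

\begin{theorem}
\label{tden}
Let $F$ be nonresonant, and let $1\le k\le d$, $0\le n\le2d$, $l=1,2$. For all sufficiently small $\xi\ne0$, the following hold.

{\rm (i)} The coefficients $q_j$ of $\be_{2d}^{(0)}$ are $\cO(m_d^2)$. For $\|\by\|\le1$, the numerators in Cramer's rule for {\rm (\ref{syst})} are $\cO(m_d)$.

{\rm (ii)} Under {\rm (V)}, $|\Pi_k(\Delta^l\bS_n)|\ge c\,m_k^2$.

{\rm (iii)} Under {\rm (T)}, $\max_i|H_k((\bu_i,\Delta^l\bS_n))|\ge c\,m_k$.
\end{theorem}

\begin{proof}
By Property \ref{pexp}, each term of a Pfaffian of order $2k$ is bounded by a constant times a product of $2k$ norms of amplitudes, each amplitude occurring at most twice. Each term of a minor of order $k$ involves $k$ distinct amplitudes. This proves (i).

Suppose that (ii) fails. Take a sequence $\xi\to0$ along which $\Pi_k(\Delta^l\bS_n)/m_k^2\to0$ and $(\xi^\alpha/\sigma_k)\to t\in\Theta_k$. Put $\gamma=\sigma_k^r\prod_{\alpha\in L}\xi^\alpha$. Then $|\gamma|/m_k$ has a finite nonzero limit.

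With $\phi=z^n(z-1)^l$, the amplitudes of $(\Delta^l\bS_{n+j})_j$ are the vectors $\phi(\mu_\alpha)\xi^\alpha\bw_\alpha$, together with those of the remainder. Divide a term of $\Pi_k$ by $\gamma^2$. The quotient tends to $0$, unless every index of $L$ occurs twice and all other indices belong to $M$. By Property \ref{pexp} (i),
$$\frac{\Pi_k(\Delta^l\bS_n)}{\gamma^2}\longrightarrow
C_L\prod_{\alpha\in L}\phi(\mu_\alpha)^2(\bw_\alpha,\bw_\alpha)\cdot\Pi_r[\bv_\alpha]_M .$$
This limit is nonzero by (V), a contradiction. The proof of (iii) is the same, since
$$\frac{H_k((\bu_i,\Delta^l\bS_n))}{\gamma}\longrightarrow
C'_L\prod_{\alpha\in L}\phi(\mu_\alpha)(\bu_i,\bw_\alpha)\cdot H_r[(\bu_i,\bv_\alpha)]_M ,$$
which is nonzero for some $i$ by (T).
\end{proof}

\section{Convergence of the restarted algorithms}
\label{conv}

\subsection{The vector $\boldsymbol\varepsilon$--algorithm}

\begin{theorem}
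\label{tvec}
Let $F$ satisfy {\rm (V)}, as a generic map does. There are $\varrho,C>0$ such that, for $0<\|\bx\|\le\varrho$, the vector $\varepsilon$--algorithm applied to $\bS_n=F^n(\bx)$ reaches $\be_{2d}^{(0)}$ without division by zero, and
$$\|\be_{2d}^{(0)}\|\le C\|\bx\|^2 .$$
From every point of this ball, the restarted method either reaches the fixed point or converges to it quadratically.
\end{theorem}

\begin{proof}
By Theorem \ref{tden} (ii) and Property \ref{pbreak}, there is no division by zero. Since $Q(1)=\Pi_d(\Delta^2\bS_0)$, Theorem \ref{tden} also shows that the coefficients of $R=Q/Q(1)$ are bounded independently of $\bx$.

Put $\eta=\|\bx\|^2$, $\mathbf b=(\bA-\mathbf I)\bx$, and $\mathbf g=R(\bA)\mathbf b$. For $j\le2d$, we have $\bS_j=\bA^j\bx+\cO(\eta)$ and $\bc_j=\Delta\bS_j=\bA^j\mathbf b+\mathbf d_j$, with $\mathbf d_j=\cO(\eta)$. Thus
$$\be_{2d}^{(0)}=(\bA-\mathbf I)^{-1}\mathbf g+\cO(\eta),$$
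and it remains to prove that $\mathbf g=\cO(\eta)$.

Let $\chi$ be the characteristic polynomial of $\bA$, let $T=z\chi^2$, and let $\kappa$ be the coefficient of $z^{2d}$ in $R$. Then $zR-\kappa T\in\cP_{2d}$. By (\ref{basic}) and Property \ref{pq},
\begin{equation}
\label{res}
\|\mathbf g+\cO(\eta)\|^2=\omega_{\bc}(R,zR)=\kappa\,\omega_{\bc}(R,T)=\kappa\sum\beta_{ij}(\bc_i,\bc_j).
\end{equation}
Here the $\beta_{ij}=\beta_{ji}$ are bounded and, in terms of divided differences,
$$\sum\beta_{ij}z^iu^j=R(z)\,T[z,u]-T(z)\,R[z,u].$$
Write $T[z,u]=\sum\tau_{ij}z^iu^j$. Since $T(\bA)=\mathbf 0$, we have, for any vectors $\mathbf h_j$,
$$\sum\beta_{ij}(\bA^i\mathbf b,\mathbf h_j)=\sum\tau_{ij}(\bA^i\mathbf g,\mathbf h_j).$$
For $\mathbf h_j=\mathbf d_j$, this sum is $\cO(\|\mathbf g\|\eta)$. For $\mathbf h_j=\bA^j\mathbf b$, it vanishes, because Leibniz's rule for $T=\chi\cdot z\chi$ writes $T[z,u]$ as a multiple of $\chi(z)$ plus a multiple of $\chi(u)$. The terms $(\mathbf d_i,\mathbf d_j)$ are $\cO(\eta^2)$. So (\ref{res}) gives $\|\mathbf g\|^2\le C(\|\mathbf g\|\eta+\eta^2)$, and $\mathbf g=\cO(\eta)$.

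The last assertion follows after reducing $\varrho$ so that $C\varrho<1$.
\end{proof}

\subsection{The topological transformations with a fixed functional}

\begin{theorem}
\label{tfix}
Let $F$ be nonresonant, with $(\by,\bw_\alpha)\ne0$ for $|\alpha|\le2$. Assume that $d\ge3$, or that $d=2$ and the eigenvalues are real. Then every punctured neighborhood of the fixed point contains a point at which $H_d(\Delta^2S_0)=0$, and near which $\widehat{\mathbf e}$ and $\widetilde{\mathbf e}$ are unbounded. In particular, neither transformation has a ball of quadratic convergence.
\end{theorem}

\begin{proof}
If $\bA$ has a real eigenvalue, put it last and let $r=1$. Otherwise, put a conjugate pair last and let $r=2$. In both cases $r<d$. Take $\xi=(h\zeta,h^2\tau)\in X$, where $\zeta$ has $d-r$ nonzero entries, $\tau$ has $r$ entries, and $h>0$ is small.

Let $L$ consist of the monomials of order $h$, which are the $\zeta_i$. Let $M$ consist of those of order $h^2$, which are the $\tau_i$ and the $\zeta_i\zeta_j$. All other amplitudes are $\cO(h^3)$. Define the real numbers
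$$g_l=\sum_{\alpha\in M}h^{-2}\xi^\alpha\,(\by,\bw_\alpha)\,\chi_L(\mu_\alpha)^2(\mu_\alpha-1)^l ,$$
which do not depend on $h$. A translation of all the exponents does not change $H_r$. Hence Property \ref{pexp} (ii) gives, for $l=1,2$ and uniformly for bounded $\tau$,
\begin{equation}
\label{lead}
H_d(\Delta^lS_0)=h^{d+r}\big(C_l\,D_l(\tau)+\cO(h)\big),\qquad D_l=\det(g_{l+i+j})_{0\le i,j<r},
\end{equation}
where $C_l\ne0$ is real and independent of $\tau$ and $h$.

Let $\pi=\sum\pi_jz^j$ be the monic polynomial with the zeros $\lambda_i-1$, $i>d-r$. Then $\pi_0\ne0$. The numbers $\theta_l=\sum_j\pi_jg_{l+j}$ do not depend on $\tau$, and they are nonzero quadratic forms in $\zeta$ by the assumptions. Fix $\zeta$ so that $\theta_1\theta_2\ne0$. The numbers $g_2,\ldots,g_{r+1}$ are affine coordinates on the real space of the $\tau$.

We claim that $D_2$ changes sign at a point where $D_1\ne0$. If $r=1$, then $D_2=g_2$, and $\pi_0D_1=\theta_1$ at its zero. If $r=2$, then
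$$D_2=\theta_2g_2-E,\qquad \pi_0D_1=\theta_1g_3-E,\qquad E=g_3^2+\pi_1g_2g_3+\pi_0g_2^2 .$$
The form $E$ is positive definite, since $\pi$ has nonreal zeros. So $D_2$ changes sign across an ellipse. On this ellipse $\pi_0D_1=\theta_1g_3-\theta_2g_2$, which vanishes at two points at most. The claim is proved.

By (\ref{lead}), there is a short segment of values of $\tau$ on which, for every small $h$, $H_d(\Delta^2S_0)$ changes sign and $H_d(\Delta S_0)$ does not vanish. Consider the first zero of $H_d(\Delta^2S_0)$ on this segment. Jacobi's identity for the matrix $(\Delta^{i+j}S_0)$ reads
$$H_{d+1}(S_0)\,H_{d-1}(\Delta^2S_0)=H_d(S_0)\,H_d(\Delta^2S_0)-H_d(\Delta S_0)^2 .$$
Hence $H_{d+1}(S_0)\ne0$ at this zero, and the ratio (\ref{shadow}) is unbounded near it. These zeros tend to the fixed point as $h\to0$.
\end{proof}

\begin{rem}
With $\by=\bu_1$, the same conclusion holds for the scalar $\varepsilon$--algorithm applied to each component.
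\end{rem}

\subsection{The topological transformations with a varying functional}

For given $\bx$, put $D(\by)=H_d((\by,\Delta^2\bS_0))$. This polynomial of degree $d$ in $\by$ is known as soon as the iterates are, so that choosing $\by$ from it costs no further evaluation of $F$.

\begin{theorem}
\label{tpiv}
Let $F$ satisfy {\rm (T)}, as a generic map does. The following hold for both topological transformations.

{\rm (i)} At each cycle, take for $\by$ a coordinate vector $\bu_i$ which maximizes $|D(\bu_i)|$. Then the method has a ball of quadratic convergence.

{\rm (ii)} At each cycle, draw $\by$ independently and uniformly from the unit ball. There are $\varrho,C>0$ with the following property. For every $\bx_0$ with $\|\bx_0\|\le\varrho$, with probability at least $1-C\|\bx_0\|^{1/(4d)}$, the simplified algorithms meet no division by zero, and the method either reaches the fixed point or satisfies $\|\bx_p\|\le q^{2^p}$ for some random $q<1$ and all large $p$.
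\end{theorem}

\begin{proof}
Let $\|\by\|\le1$, $P=\sum a_iz^i$, $a=\max|a_i|$, and $\eta=\|\bx\|^2$. By Theorem \ref{tden} (i), $a\le Cm_d/|D(\by)|$. The equations (\ref{syst}) give
$$\big(\by,\bA^j(\bA-\mathbf I)P(\bA)\bx\big)=\cO(a\eta),\qquad j=0,\ldots,d-1.$$
Let $W(\by)$ be the determinant of the matrix with the rows $\by^T\bA^j$, $0\le j<d$. It is a nonzero multiple of $\prod_{|\alpha|=1}(\by,\bw_\alpha)$. By Cramer's rule, $P(\bA)\bx=\cO(a\eta/|W(\by)|)$. Moreover, $\widehat{\mathbf e}=P(\bA)\bx+\cO(a\eta)$ and $\widetilde{\mathbf e}=\bA^dP(\bA)\bx+\cO(a\eta)$. Therefore
\begin{equation}
\label{top}
\|\widehat{\mathbf e}\|+\|\widetilde{\mathbf e}\|\le\frac{C\,m_d}{|D(\by)|\,|W(\by)|}\,\|\bx\|^2 .
\end{equation}
By (T), all the $W(\bu_i)$ are nonzero. By Theorem \ref{tden} (iii), $\max_i|D(\bu_i)|\ge c\,m_d$. This proves (i).

For (ii), Theorem \ref{tden} (iii) shows that none of the Hankel determinants of Property \ref{pbreak} vanishes identically in $\by$. So a cycle started in a small punctured ball almost surely meets no division by zero. We use the inequality of Brudnyi and Ganzburg \cite{bg}: if $f\neq0$ is a real polynomial of degree at most $n$, and $\by$ is uniform in a convex body of $\mathbb R^d$, then $|f(\by)|\le s\max|f|$ has probability at most $4d\,s^{1/n}$. Applying it to $D$ and to $W$ in (\ref{top}), we obtain, for $0<\|\bx_p\|\le\varrho\le1/2$ and $\Lambda>0$,
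\begin{equation}
\label{tail}
\mathrm{Prob}\big(\|\bx_{p+1}\|>\Lambda\|\bx_p\|^2\ \big|\ \bx_0,\ldots,\bx_p\big)\le C\Lambda^{-1/(2d)} .
\end{equation}
Take $\Lambda=\|\bx_p\|^{-1/2}$. The probability that $\|\bx_{p+1}\|\le\|\bx_p\|^{3/2}$ ever fails is at most
$$C\sum_{p\ge0}\|\bx_0\|^{(3/2)^p/(4d)}\le C'\|\bx_0\|^{1/(4d)} .$$
Outside this event, $\|\bx_p\|\le\|\bx_0\|^{(3/2)^p}$ for all $p$. Now take $\Lambda=p^{4d}$ in (\ref{tail}). By the Borel--Cantelli lemma, almost surely outside the same event, $\|\bx_{p+1}\|\le p^{4d}\|\bx_p\|^2$ for all large $p$. The numbers $s_p=p^{8d}\|\bx_p\|$ then tend to $0$ and eventually satisfy $s_{p+1}\le s_p^2$, which gives the result.
\end{proof}

\begin{rem}
The exceptions in Theorem \ref{tfix} are necessary. Let $F$ be nonresonant, with $d=1$, or with $d=2$ and nonreal eigenvalues. Then all the $|\xi_i|$ are equal, and $(\by,\bw_\alpha)\ne0$ for $|\alpha|=1$ and every real $\by\ne\mathbf 0$. Thus $|D(\by)|\ge c\,m_d$ for small $\xi$, and {\rm (\ref{top})} gives a ball of quadratic convergence for each fixed $\by\neq\mathbf 0$.
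\end{rem}

\section{Examples}
\label{exa}

{\bf Example 1:} Let $d=2$, and let $F$ be nonresonant with real eigenvalues. If $L$ is empty, then $M$ contains only linear monomials, and the requirement in (V) follows from the independence of the eigenvectors. Otherwise $k=2$, $r=1$ and, up to an exchange of the variables, $L=\{(1,0)\}$ and $M\subset\{(0,1),(2,0)\}$. Since $\Pi_1=\|\sum\bv_\alpha\|^2$, it suffices that $\bw_{(2,0)}$ and $\bw_{(0,1)}$ be independent. Now
$$(\lambda_1^2\mathbf I-\bA)\bw_{(2,0)}=\tfrac12F''(\mathbf 0)(\bw_{(1,0)},\bw_{(1,0)}).$$
So Theorem \ref{tvec} applies as soon as, in coordinates along the eigenvectors,
$$\frac{\partial^2F_1}{\partial x_1^2}(\mathbf 0)\ne0\qquad\mbox{and}\qquad\frac{\partial^2F_2}{\partial x_2^2}(\mathbf 0)\ne0 .$$

\vskip 2mm

{\bf Example 2:} Consider the nonresonant map
$$F(x_1,x_2)=\Big(-\frac23\,x_1,\ -\frac19\,x_2+x_1^2\Big),$$
for which both derivatives of Example 1 vanish. Its iterates converge to $\mathbf 0$ from every point. Put $\lambda=-2/3$, $\mu=4/9$, $\nu=-1/9$, and note that $\nu-1=\lambda-\mu$ and $\nu-\lambda=1-\mu$.

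Identify $\mathbb R^2$ with $\mathbb C$. The even columns of the vector algorithm are then those of the scalar one. From $\bS_0=(t,0)$, $t\ne0$, we get $S_j=t\lambda^j+b(\mu^j-\nu^j)$, with $b=\mathrm it^2/(\mu-\nu)$. The determinants of Property \ref{pbreak} have nonzero real parts, so there is no division by zero. In the Cauchy--Binet expansion of $H_2(\Delta^2S_0)$, the two terms containing $tb$ cancel. Thus
$$\varepsilon_4^{(0)}=\frac{H_3(S_0)}{H_2(\Delta^2S_0)}
=\frac{-tb^2(\lambda-\mu)^2(\lambda-\nu)^2(\mu-\nu)^2}{-b^2(\mu-1)^2(\nu-1)^2(\mu-\nu)^2}=t .$$
The restarted vector $\varepsilon$--algorithm therefore stays at $(t,0)$ forever, however small $t$ is.

The pivoting rule fails as well. It selects $\by=\bu_2$, since $D(\bu_1)=0$. Then $P$ has the zeros $\mu$ and $\nu$, and $P(\lambda)=P(1)=1$. Hence $\widehat{\mathbf e}=(t,0)$ and $\widetilde{\mathbf e}=(4t/9,0)$. So the conditions (V) and (T) cannot be replaced by nonresonance alone.

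\section{Conclusions}

For a generic map of class $C^{d+1}$, with restarts from column $2d$, the results are as follows.

\begin{center}
{\small
\begin{tabular}{|p{5.6cm}|p{7cm}|}
\hline
{\sc Method} & {\sc Behavior near the fixed point}\\
\hline\hline
vector $\varepsilon$--algorithm & ball of quadratic convergence, with no division by zero\\
\hline
topological transformations with a fixed $\by$, or scalar algorithm on each component & poles accumulate at the fixed point, unless $d=1$, or $d=2$ with nonreal eigenvalues\\
\hline
topological transformations with $\by$ chosen by pivoting & ball of quadratic convergence\\
\hline
simplified topological algorithms with a random $\by$ & $R$--order at least 2, with probability tending to 1 as $\bx_0\to\bS$\\
\hline
\end{tabular}
}
\end{center}

We have not estimated the radius of the balls. With pivoting, the transformations are always defined in the punctured ball, but an intermediate division by zero in the scalar array is not excluded. Finally, Theorem \ref{tfix} does not prevent convergence from most starting points when $\by$ is fixed, and we leave that question open.

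\end{document}
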